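# Consistent Query Answering under Buffer-Based Spatial Repairs: Exponential Cores and PSPACE-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the operational repair semantics of Rodríguez, Bertossi and Caniupán, two regions that must not intersect are separated by subtracting from one of them a buffer around the other. The minimal repairs are those that lose the least area. We ask how complicated the repaired geometries can be. Our inputs are finite unions of polygons with exact coordinates written in binary. The buffer is either the usual distance buffer or the Minkowski sum with a fixed centrally symmetric rational convex polygon. For the single constraint that distinct objects do not intersect, we construct instances of polynomial size with $O(k)$ tuples in which one object has at least $2^k$ connected components in every minimal repair and in the core, however small the buffer distance is. Under the same constraint, consistently answering one fixed range query is PSPACE-hard in data complexity, although this case had been reported to be polynomial. Both results hold for objects that meet only at vertices. For polygonal buffers we prove a matching PSPACE upper bound for all spatial denial constraints and operator-free conjunctive queries.

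## 1 Introduction

A database that violates its integrity constraints can still be queried in a principled way. One specifies a class of repairs and accepts the answers that all of them support [1]. Rodríguez, Bertossi and Caniupán [10] brought this approach, consistent query answering (CQA), to spatial databases. Their *operational repairs* resolve conflicts one at a time by shrinking geometries with standard operators. A repair is minimal if it loses the least total area. The *core* assigns to each object the intersection of its geometries over all minimal repairs.

Most conflicts are resolved by set differences. The exception is a constraint that forbids even contact, such as "two lakes do not intersect". Here one lake gives up everything within a small distance $d$ of the other.

**Example 1.** Let $d=1$, and consider the touching lakes $g_1=[-10,0]\times[-10,10]$ and $g_2=[0,10]\times[-2,2]$. Subtracting the buffer of $g_1$ from $g_2$ costs area $4$. Subtracting the buffer of $g_2$ from $g_1$ costs $4+\pi/2$. Thus the only minimal repair leaves $g_1$ unchanged. It also gives $g_2$ two new corners. If the shrunken $g_2$ were later used to trim a third lake, these corners could in turn leave their marks on that lake. $\Box$

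The example suggests a question: *how much geometric detail can a repair create that was not in the data?*

Remark 2 of [10] states that operational repairs have polynomial size. Section 5.2 of that paper computes the core by an SQL view, and concludes that CQA is polynomial for basic range and join queries under constraints that include the one for lakes. The view trims both parties to every conflict, so in Example 1 it differs from the core. One might expect a better algorithm to correct this. We show that the core itself can be exponentially large, and that no polynomial algorithm answers range queries unless P = PSPACE. The claims of [10] for constraints on interior intersection and on equality involve no buffer, and our lower bounds do not concern them.

For relational denial constraints, the data complexity of CQA is in coNP under subset repairs [4] and in $\mathrm P^{\mathrm{NP}[\log]}$ under cardinality repairs [7]. In the spatial setting, Bravo and Rodríguez [3] studied the satisfiability of sets of constraints. The complexity of CQA in general is left open in [10]. The abstract of the journal version [11] reports that the general problem is intractable, and retains a core-based method for a subclass. We did not have access to the text of [11], and all our statements refer to the definitions in [10]. We know of no earlier PSPACE lower bound for spatial CQA, and of no superpolynomial lower bound on the size of a single operational repair.

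In computational geometry, one distance buffer of a polygon is known to have linear complexity [5], and constructions with a bounded number of buffers are studied in [2, 6]. A repair can nest an unbounded number of them. Our proofs adapt two familiar ideas. One is the evaluation of quantified formulas by operations on sets of numbers, as in the integer expressions of Stockmeyer and Meyer [12] and the circuits of McKenzie and Wagner [8]. The other is the doubling of oscillations at each layer of a circuit, as in [13]. The difficulty here is that a repair has a single operation with a single radius, may apply it only to objects in conflict, and chooses its own order of operations.

Our contributions concern the distance buffer and its centrally symmetric polygonal versions. (1) Under one non-intersection constraint, $O(k)$ tuples can force $2^k$ components in every minimal repair and in the core. The same instance works for all $d\in(0,1]$ (Theorem 1). (2) Under that constraint, CQA for a fixed range query is PSPACE-hard (Theorem 2). In both results, $d$ may be far smaller than every positive distance between a vertex and an edge of the input. The objects are disconnected and have very sharp angles. (3) For polygonal buffers, CQA is in PSPACE for all denial constraints and operator-free conjunctive queries. For constraints that never invoke the buffer, repairs have polynomial size and CQA is in $\mathrm P^{\mathrm{NP}}$ (Theorem 3).

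Section 2 recalls the repair semantics. Section 3 introduces a one-dimensional model of computation, and Section 4 shows that minimal repairs simulate it. Section 5 derives the theorems, and Section 6 lists open problems.

## 2 Preliminaries

A *geometry* is a bounded, possibly empty, subset of $\mathbb R^2$ that is the closure of its interior. An instance is a finite set of tuples $R(\bar a;g)$, where the thematic values $\bar a$ contain a key and $g$ is a geometry. Input geometries and query constants are finite unions of polygons with rational vertices, written in binary. All operations are exact.

**Definition 1.** A *buffer shape* $B$ is either the closed unit disc $\mathbb D$, or a convex polygon with rational vertices and nonempty interior such that $B=-B$. For $d>0$, let
$$\mathit{Buffer}(g,d)=g+dB,\qquad \mathit{Diff}(g,h)=\overline{g\setminus h},$$
where $+$ is the Minkowski sum. $\Box$

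For $B=\mathbb D$ this is the set of points within distance $d$ of $g$, the standard meaning of the SQL operator [9] used in [10]. A footnote in [10] suggests a different operator, which only shifts edges. Our lower bounds do not apply to that operator (see Remark 1).

The operation $\mathit{Diff}(g,h)$ keeps every point of $g$ outside $h$, and removes every point interior to $h$.

The topological predicates of [10] are Boolean combinations of four tests, which ask whether the interior or boundary of $g$ meets the interior or boundary of $h$. *Intersects* ($IT$) holds when $g\cap h\ne\emptyset$. *Touches* ($TO$) holds when, in addition, the interiors are disjoint. Each of the other predicates in the table below implies that the interiors meet. Each of $OV$, $IC$, $CV$ also implies that the interior of $g$ meets the boundary of $h$.

A *denial constraint* forbids a conjunction of database atoms, thematic comparisons, and at least one topological atom. Our lower bounds use only
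$$\psi_T:\quad \forall x_1x_2s_1s_2\ \neg\big(R(x_1;s_1)\wedge R(x_2;s_2)\wedge x_1\ne x_2\wedge T(s_1,s_2)\big).$$

**Definition 2** ([10], Definitions 6–8 and 10). Let $\Psi$ be a finite set of denial constraints. A *step* selects a topological atom of a current violation, and writes it or its converse as $T(g,h)$. It then replaces $g$, in its tuple, as follows.

| $T$ | New geometry |
|---|---|
| $IT,TO$ | $\mathit{Diff}(g,\mathit{Buffer}(h,d))$ |
| $IS,CB,II,WI,CO$ | $\mathit{Diff}(g,h)$ |
| $EQ$ | $\emptyset$ |
| $OV,IC,CV$ | $\mathit{Diff}(g,h)$ if $\mathrm{area}(g\cap h)\le\mathrm{area}(g\setminus h)$, and $\mathit{Diff}(g,\mathit{Diff}(g,h))$ otherwise |

A *run* is a sequence of steps. Its *loss* is the total area removed from all tuples. A run is *complete* if its result satisfies $\Psi$, and that result is a *repair*. A repair of least loss is *minimal*. The *core* gives each tuple the intersection of its geometries in the minimal repairs. $\Box$

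Fix $B$, a rational $d$, a set $\Psi$, and a conjunctive query $Q$ without geometric operators. The problem $\mathrm{CQA}(\Psi,Q)$ takes an instance and thematic values $\bar a$. It asks whether $Q$ has an answer with thematic part $\bar a$ in every minimal repair. This is the condition for $\bar a$ to occur in a consistent answer [10, Definition 9].

We first bound the length of runs independently of the geometries.

**Lemma 1.** Every run on an instance with $N$ tuples has at most $5N^4$ steps.

**Proof:** Call a step *nesting* if it produces $\mathit{Diff}(g,\mathit{Diff}(g,h))$. Count the ordered pairs of tuples, not necessarily distinct, whose geometries meet, and add the number of those whose interiors meet. This sum is at most $2N^2$ and never increases. Every non-nesting step decreases it.

A nesting step replaces $g$ by its meet with $h$ in the Boolean algebra of regular closed sets. This changes $g$, because the interior of $g$ meets the boundary of $h$. During a block of consecutive nesting steps, the $i$th geometry is the meet of a set $I_i$ of the geometries present at the start of the block. Each step replaces some $I_i$ by a strictly larger set $I_i\cup I_j$. Hence a block has at most $N^2$ steps, and the run has at most $2N^2+(2N^2+1)N^2\le5N^4$. $\Box$

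In particular, minimal repairs exist. The distance $d$ is meant to be small at the scale of the map [10, Remark 1]. The following notion ensures that our examples respect this intention.

**Definition 3.** An instance is *$\sigma$-separated* if its geometries are unions of triangles, any two of these triangles are disjoint or meet only in a common vertex, and every vertex is at distance at least $\sigma$ from every edge that does not contain it. $\Box$

## 3 Line Circuits

We use circuits whose gates carry subsets of the real line. A gate thickens its inputs and complements their union. The definition leaves a margin, which will absorb geometric errors.

**Definition 4.** A *line circuit* is a connected acyclic digraph with a distinguished output. Its vertices are *gates* and its arcs are *wires*. Each source has an integer *threshold* $t$. Every other gate $Z$ has an integer *radius* $w=w_Z\ge0$, and is written $G_w(Y_1,\dots,Y_j)$, where the $Y_i$ are its predecessors. For $x\in\mathbb R$:

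- A source is *on* at $x$ if $x\ge t+1$, and *off* at $x$ if $x\le t-1$.
- $G_w(Y_1,\dots,Y_j)$ is *off* at $x$ if some $Y_i$ is on at some point of $[x-w,x+w]$. It is *on* at $x$ if every $Y_i$ is off throughout $[x-w-1,x+w+1]$.

The circuit is *balanced* if for every $c:\mathbb N\to\mathbb R$ there are *heights* $h(Z)$ such that $h(Z)-h(Y)=c(w_Z)$ for every wire $(Y,Z)$. $\Box$

A gate may be neither on nor off at a point. Placing a new gate on the outputs of disjoint balanced circuits gives a balanced circuit, because their heights can be shifted independently.

**Lemma 2.** Let $t,a_1,\dots,a_k$ be integers with $k\ge1$, $a_{j+1}\le a_j/4$ and $a_k\ge2k+2$. Put $X_j=\{t\pm a_1\pm\dots\pm a_j\}$, with $X_0=\{t\}$. There is a balanced circuit $\mathit{Comb}(t;a_1,\dots,a_k)$ with $O(k)$ gates whose output is

- on at $x$ if $\mathrm{dist}(x,X_{k-1})\le a_k-(2k+2)$, and
- off at $x$ if $\mathrm{dist}(x,X_{k-1})\ge a_k+(2k+2)$.

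**Proof:** For $j\ge1$, the set $X_j$ has $2^j$ points, at mutual distances at least $2a_j$.

Say that a pair of gates $(P,P')$ *alternates on a finite set $X$ with error $e\ge1$* if the following holds whenever $\mathrm{dist}(x,X)\ge e$. If an odd number of points of $X$ lie to the left of $x$, then $P$ is on and $P'$ is off at $x$. If the number is even, then $P$ is off and $P'$ is on. In this case $(G_0(P'),G_0(P))$ alternates on $X$ with error $e+1$.

Suppose also that the points of $X$ are at least $2e$ apart, and let
$$J_a(P,P')=G_0\big(G_a(P),G_a(P')\big).$$

If $\mathrm{dist}(x,X)\ge a+e+1$, then one of $P,P'$ is off throughout $[x-a-1,x+a+1]$. So one of $G_a(P),G_a(P')$ is on at $x$, and $J_a$ is off at $x$.

If $|x-p|\le a-e-1$ for some $p\in X$, then for each $x'\in[x-1,x+1]$ the interval $[x'-a,x'+a]$ contains both $p-e$ and $p+e$. The gate $P$ is on at one of these points, and $P'$ is on at the other. So $G_a(P)$ and $G_a(P')$ are both off at $x'$, and $J_a$ is on at $x$.

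Let $P_0$ be a source with threshold $t$, and let $P_0'$ be $G_0$ applied to a second such source. This pair alternates on $X_0$ with error $2$. Define
$$P_j=J_{a_j}\big(G_0(P'_{j-1}),G_0(P_{j-1})\big),\qquad P'_j=G_0\big(J_{a_j}(P_{j-1},P'_{j-1})\big).$$
Assume that $(P_{j-1},P'_{j-1})$ alternates on $X_{j-1}$ with error $2j$. The points of $X_{j-1}$ are at least $2(2j+1)$ apart. Therefore $P_j$ is on and $P'_j$ is off where $\mathrm{dist}(x,X_{j-1})\le a_j-(2j+2)$, and the reverse holds where this distance is at least $a_j+(2j+2)$. The intervals $[p-a_j,p+a_j]$ for $p\in X_{j-1}$ are disjoint, and their endpoints form $X_j$. Hence $(P_j,P'_j)$ alternates on $X_j$ with error $2j+2$.

Take $P_k$ as the output. Each stage adds nine gates. Every path through stage $j$ meets the radii $0,0,a_j$ in some order. We can therefore give $P_j$ and $P_j'$ the common height $h(P_{j-1})+2c(0)+c(a_j)$, so the circuit is balanced. $\Box$

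**Lemma 3.** From a closed quantified Boolean formula one can compute, in polynomial time, a balanced circuit whose output is on at $0$ if the formula is true, and off at $0$ if it is false.

**Proof:** After adding dummy variables, write the formula as
$$\neg\exists v_1\,\neg\exists v_2\cdots\neg\exists v_m\ \varphi,$$
where $\varphi$ is built from variables by $|\varphi|$ unary and binary NOR connectives. Put
$$e=2m+4,\qquad K=e+|\varphi|+2,\qquad a_k=4^{m+2-k}K,$$
and let $X_k=\{\pm a_1\pm\dots\pm a_k\}$. A point of $X_k$ encodes an assignment to $v_1,\dots,v_k$, with $+$ meaning true. Call the point *true* if this assignment satisfies $\neg\exists v_{k+1}\cdots\neg\exists v_m\,\varphi$, and *false* otherwise.

For $k=m,\dots,0$ we construct a gate $S_k$ that is on within distance $2K$ of each true point of $X_k$, and off within distance $2K$ of each false point.

*The gate $S_m$.* For each occurrence of $v_k$ in $\varphi$, take a fresh copy of $\mathit{Comb}(a_k;a_1,\dots,a_k)$. It is on where the distance to $a_k+X_{k-1}$ is at most $a_k-e$, and off where that distance is at least $a_k+e$.

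Let $p\in X_m$, let $q\in X_{k-1}$ be the sum of its first $k-1$ terms, and let $|x-p|\le3K$. Then $x$ is within $a_k/3+3K\le a_k-e$ of $q+a_k$ or of $q-a_k$, according to whether $v_k$ is true or false. The point $q-a_k$ is at distance at least $2a_k$ from $a_k+X_{k-1}$. So the comb is on at $x$ in the first case and off in the second.

Replace each connective by $G_0$. Each such gate reduces the radius of validity by at most one, and $3K-|\varphi|\ge2K$. This gives $S_m$.

*From $S_k$ to $S_{k-1}$.* Take a fresh $H=\mathit{Comb}(0;a_1,\dots,a_k,K)$, and put
$$U=G_0\big(G_0(S_k),G_0(H)\big),\qquad S_{k-1}=G_{2a_k}(U).$$
At a true point $p\in X_k$, both $S_k$ and $H$ are on throughout $[p-1,p+1]$, so $U$ is on at $p$.

Next, $U$ is off at every $x$ that is at distance at least $2K$ from all true points of $X_k$. Indeed, if $\mathrm{dist}(x,X_k)\ge K+e+1$, then $H$ is off throughout $[x-1,x+1]$. Otherwise $x$ is within $2K-1$ of a false point, and $S_k$ is off throughout $[x-1,x+1]$.

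Now let $q\in X_{k-1}$ and $|x-q|\le2K$. The interval $[x-2a_k,x+2a_k]$ contains $q-a_k$ and $q+a_k$. All other points of $X_k$ are at least $7a_k$ from $q$, and so at least $2K$ from $[x-2a_k-1,x+2a_k+1]$. Thus $S_{k-1}$ is off at $x$ if one of $q\pm a_k$ is true, and on otherwise, as required.

The output is $S_0$. The circuit is a tree of gates over disjoint combs, so it is balanced. $\Box$

## 4 Repairs that Evaluate Circuits

Each gate will be a long, thin, almost horizontal triangle. If one such triangle lies slightly less than $d$ above another, then only the top of the buffer of a lower point reaches it. The width of that top depends on the vertical gap. In this way a single buffer distance provides every radius we need. Further triangles make every unintended order of steps too expensive.

An invertible linear map, applied to both the instance and $B$, preserves runs and multiplies all losses by the same factor. We may therefore assume that $B$ is *normalized*. This means that there are a rational $\rho\in(0,1/2]$ and an increasing function $\kappa:[0,1]\to[0,1]$ with $\kappa(0)=0$ such that:

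- **(B1)** $\rho\mathbb D\subseteq B\subseteq\mathbb D$.
- **(B2)** Every $(u,v)\in B$ has $v\le1-\kappa(|u|)$. If $|u|\le\rho$ and $0\le v<1-\kappa(|u|)$, then $(u,v)$ is interior to $B$.
- **(B3)** $\kappa(b)-\kappa(a)\ge(b-a)^2/2$ for $0\le a\le b\le1$.

The disc is normalized, with $\kappa(u)=1-\sqrt{1-u^2}$. For a polygon, choose a vertex $p$, and rational vectors $u_1,u_2$ pointing along its two edges with $p+u_1+u_2=0$. Map $u_1,u_2$ to $(\pm\frac12,-\frac12)$. Then $p$ goes to $(0,1)$, and by symmetry $B$ goes into $\{|u|+|v|\le1\}$. So $\kappa(u)=u$ works with a sufficiently small $\rho$.

In this section $B$ is normalized and the constraint is $\psi_{IT}$ or $\psi_{TO}$. We take $d=1$ until Proposition 1.

### 4.1 The Instance

Let $C$ be a balanced circuit with $n$ gates. Let $\sigma$ and $r$ be positive integers, with $r\ge|t|$ for every threshold $t$ and $r\ge w+1$ for every radius $w$.

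For each source $Z$, add a *helper* $\hat Z$ and a wire $(\hat Z,Z)$. Gates and helpers are called *nodes*. Taking $c\equiv1$ in Definition 4 arranges the nodes in levels, so that every wire goes up by exactly one level. The instance has one tuple for each node and one further tuple $E$.

*Slopes.* Put
$$\eta=\rho/r,\qquad \mu=\eta^2/100,\qquad \Lambda=\lceil(n+3)^2/\mu\rceil.$$
Let $h$ be the height function of $C$ for
$$c(w)=1-\kappa\big(\eta(w+\tfrac12)\big),$$
with the output at height $0$. Then $|h|\le n-1$. Choose rationals $\tilde h(Z)$ within $\mu$ of $h(Z)$, with $\tilde h=0$ at the output. Define
$$s_Z=\frac{\tilde h(Z)-1}{\Lambda},\qquad s_{\hat Z}=s_Z-\frac1{\Lambda+\eta t},$$
where, in the second formula, $Z$ is a source with threshold $t$. All these slopes have absolute value at most $(n+3)/\Lambda$.

We make the slopes distinct by choosing the $\tilde h(Z)$ one at a time, beginning with the output, from a grid of spacing $\mu/(10n)$. Each choice must avoid at most $4n$ values, so it suffices to compute $h$ to within $\mu/2$.

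*Sites.* The geometries are assembled from *sites*. A site is a collection of triangles with a common apex, each belonging to a different tuple. In coordinates centred at the apex, and with parameters $M,\theta,\varepsilon$ fixed below, we use three kinds of triangle:

- the *fan* $\{-M\le x\le0,\ |y|\le|x|\}$;
- the *needle of slope $s$*, $\{0\le x\le M,\ (s-\theta)x\le y\le sx\}$;
- the *wedge* $\{0\le x\le M,\ 4\varepsilon x\le y\le5\varepsilon x\}$.

The sites are as follows.

1. At the *main site*, $E$ has the fan and each node $Z$ has the needle of slope $s_Z$.
2. There is a *contact site* for each wire $(Y,Z)$, and for each pair $(Y,Z)$ with $Y=E$ and $Z$ a node. There $Y$ has the fan and $Z$ has the needle of slope $0$.
3. There is a *pair trap* for each ordered pair $(Z,V)$ of distinct nodes with no wire between them in either direction. There $E$ has the fan, $Z$ has the needle of slope $0$, and $V$ has the wedge.
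4. There is an *order trap* for each two wires $(Y,Z),(Z,V)$. There $E$, $Z$ and $V$ have the same triangles as in a pair trap, and $Y$ has the needle of slope $-\varepsilon$.

Let $\nu$ be the number of sites, and put $\varepsilon=\rho^2/(100\nu)$. Let $\gamma$ be the minimum of $\varepsilon$ and the absolute differences between the slopes at the main site. Put
$$\theta=\min\Big\{\frac\gamma2,\ \frac{\eta}{8\Lambda^2},\ \frac{\rho^2\gamma^2}{64(n+\nu)}\Big\},\qquad M=\frac{2\sigma}{\theta}.$$
Place the main apex at $o=(-\Lambda,1)$, and the other apices at $o-(0,10Mi)$ for $i=1,\dots,\nu-1$. Call the resulting instance $D(C,r,\sigma)$.

It has at most $2n+1$ tuples, and is computable in time polynomial in the binary descriptions of $C$, $r$ and $\sigma$. The edges that leave an apex to the right have slopes in $[-1,1]$ that differ pairwise by at least $\theta$. Since $M\theta/\sqrt2\ge\sigma$, the instance is $\sigma$-separated.

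### 4.2 Properties of the Minimal Repairs

Say that *$Y$ cuts $Z$* when a step subtracts the buffer of the geometry of $Y$ from the geometry of $Z$. The interiors of the geometries are pairwise disjoint. So, under either constraint, this step is available exactly when the two geometries meet. Afterwards they are disjoint, and hence each pair of tuples takes part in at most one step. The sites are more than one unit apart, so a step acts on each site separately.

**Definition 5.** A step is *proper* if either (a) $E$ cuts a node, or (b) $Y$ cuts $Z$, where $(Y,Z)$ is a wire and $Y$ has already been cut by all its predecessors. A run is proper if all its steps are. $\Box$

**Lemma 4.** Every run that produces a minimal repair is proper. In such a run, $Y$ cuts $Z$ for every wire $(Y,Z)$.

**Proof:** We use coordinates centred at the apex of the site under discussion.

*A complete proper run exists.* A contact site is unchanged until a step between its two tuples occurs. So $E$ can cut every node, and the wires can then be executed level by level. Initially the geometries met only at apices. At the end, each apex belongs only to the owner of the fan there, so the run is complete. The contact sites also show that every complete proper run executes every wire.

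*A proper run loses less than $\rho^2/2$.* No fan is changed by a proper step.

A point of a needle with $x\ge4/\gamma$ is at distance more than $1$ from every other triangle. For the fan this is clear. For the other triangles of its site, the gap between the slopes is at least $\gamma/2$, which gives distance at least $2/\sqrt2$. Thus each needle loses at most $8\theta/\gamma^2$. There are at most $2(n+\nu)$ needles, and together they lose at most $\rho^2/4$.

We claim that a wedge loses only points with $x\le2$. The buffer of a fan reaches only points with $x\le1$, which settles the claim for pair traps. Consider the order trap of $(Y,Z),(Z,V)$. There is no wire between $Y$ and $V$, because they are two levels apart. So at this site $Y$ is cut only by $E$, and $V$ only by $E$ and $Z$.

When $Y$ cuts $Z$, the needle of $Y$ is intact for $x>1$. Every point of the needle of $Z$ with $1<x<1/\varepsilon$ lies less than one unit directly above the upper edge of that needle, and is removed by (B2). When $Z$ later cuts $V$, its remaining points therefore have $x\le1$ or $x\ge1/\varepsilon$. The former reach only points with $x\le2$. The latter have $y\le0$, whereas points of the wedge with $x\ge1/\varepsilon-1$ have $y\ge4-4\varepsilon>1$. This proves the claim.

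The wedges thus lose at most $2\varepsilon\nu=\rho^2/50$, and the total loss is less than $\rho^2/2$.

*Any other run loses more than $\rho^2/2$.* Consider its first improper step, in which $Z$ cuts $V$. There has been no earlier step between $Z$ and $V$.

If $V=E$ or $(V,Z)$ is a wire, then the contact site of $(V,Z)$ is intact. By (B1), the fan of $V$ there loses a quarter disc of radius $\rho$, whose area is $\pi\rho^2/4$.

Otherwise $Z$ and $V$ are nodes, and there are two possibilities. If no wire joins them, consider the pair trap of $(Z,V)$. If $(Z,V)$ is a wire, then some predecessor $Y$ has not yet cut $Z$, and we consider the order trap of $(Y,Z),(Z,V)$. In both cases only $E$ can have changed the needle of $Z$ or the wedge of $V$ at that site. Both are therefore intact for $x>1$. The step removes the part of the wedge with $1<x<1/(5\varepsilon)$, whose area is
$$\frac1{50\varepsilon}-\frac\varepsilon2>1. \qquad\Box$$

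We return to global coordinates. For a gate $Z$, let $\tau_Z(x)$ be the intersection of its original needle at the main site with the vertical line of abscissa $\eta x$. Let $\ell(Z)\le n-1$ be the length of a longest directed path of $C$ that ends in $Z$.

**Lemma 5.** Let $g'_Z$ be the geometry of a gate $Z$ in a minimal repair, and let $|\eta x|\le n-\ell(Z)$. If $Z$ is on at $x$, then $\tau_Z(x)\subseteq g'_Z$. If $Z$ is off at $x$, then $\tau_Z(x)\cap g'_Z=\emptyset$.

**Proof:** Call the part of the main site with abscissae in $[-n,n]$ the *zone*. The buffer of $E$ does not reach the zone. By Lemma 4, a node is therefore changed in the zone only by its predecessors. Each of them cuts it at a time when that predecessor's own part of the zone is final.

In the zone, every needle has vertical thickness at most
$$2\Lambda\theta\le\frac{\eta}{4\Lambda}\le\mu.$$
The upper edge of the needle of a gate $Z$ passes through $(0,\tilde h(Z))$, and $n|s_Z|\le\mu$. So all points of this needle in the zone have ordinates within $3\mu$ of $h(Z)$.

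We use induction on $\ell(Z)$. First let $Z$ be a source with threshold $t$. Its helper is intact in the zone. At abscissa $\eta x$, the vertical gap between the upper edges of the two needles is
$$\frac{\Lambda+\eta x}{\Lambda+\eta t}.$$
If $x\le t-1$, this gap lies in $(\frac12,1)$. By (B2), the segment $\tau_Z(x)$ is interior to the helper's buffer and is removed.

If $x\ge t+1$, the gap is at least $1+\eta/(2\Lambda)$. So $\tau_Z(x)$ lies at least $1+\eta/(4\Lambda)$ above the line of the helper's upper edge. Since $B\subseteq\mathbb D$, the buffer of the helper's needle rises above that line by at most
$$\sqrt{1+s_{\hat Z}^2}\ \le\ 1+\frac{(n+3)^2}{2\Lambda^2}\ \le\ 1+\frac{\mu}{2\Lambda}\ <\ 1+\frac{\eta}{4\Lambda}.$$
Hence $\tau_Z(x)$ survives.

Now let $Z$ have radius $w$, and let $Y$ be a predecessor. Take points $p\in\tau_Z(x)$ and $p'\in\tau_Y(x')$ in the zone. The ordinate $v$ of $p-p'$ is within $6\mu<\eta^2/8$ of $c(w)$. By (B3),
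$$1-\kappa(\eta(w+1))<v<1-\kappa(\eta w).$$
By (B1) and (B2), it follows that
$$|x-x'|\le w\ \Longrightarrow\ p-p'\in\operatorname{int}B, \tag{1}$$
$$|x-x'|\ge w+1\ \Longrightarrow\ p-p'\notin B. \tag{2}$$
Moreover, if $|\eta x-\eta x'|\le1$, then $|\eta x'|\le n-\ell(Y)$, and the induction hypothesis applies to $Y$ at $x'$.

Suppose that $Z$ is off at $x$. Some predecessor $Y$ is on at a point $x'$ with $|x-x'|\le w$. Then $\tau_Y(x')$ is present throughout the run, and by (1) its buffer removes $\tau_Z(x)$.

Suppose that $Z$ is on at $x$, but some $p\in\tau_Z(x)$ is removed when a predecessor $Y$ cuts $Z$. Then $p-p'\in B$ for some point $p'$ in the current geometry of $Y$. This point lies in some $\tau_Y(x')$ with $|\eta x-\eta x'|\le1$. It is in the zone, so it belongs to $g'_Y$. By (2), we have $|x-x'|<w+1$, so $Y$ is off at $x'$. This contradicts the induction hypothesis. $\Box$

**Proposition 1.** Let $R(\mathit{id}_0;g)$ be the tuple of the output gate in $D(C,r,\sigma)$, and write $\tau(x)$ for the segments of its needle at the main site.

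(a) $g\cap[0,1]^2=\{(0,0)\}\subseteq\tau(0)$.

(b) Let the buffer distance be any $d\in(0,1]$, and let $|x|\le r$. In every minimal repair, the geometry of $\mathit{id}_0$ contains the segment $o+d(\tau(x)-o)$ if the output is on at $x$. It is disjoint from this segment if the output is off at $x$.

**Proof:** (a) The upper edge of the output needle passes through the origin with slope $-1/\Lambda$. All other sites lie below the horizontal axis.

(b) For $d=1$ this follows from Lemma 5, since $\eta r\le1$. For smaller $d$, enlarge the instance by the factor $1/d$ about $o$, so that the buffer distance becomes $1$. Each site becomes a translate of the same site with $M/d$ in place of $M$. The main apex stays fixed, and the sites move further apart. Lemmas 4 and 5 still apply, because their proofs work for any $M\ge2/\theta$ and any placement of the other sites that keeps all sites more than one unit apart. $\Box$

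## 5 The Core and Consistent Answers

### 5.1 Lower Bounds

Undoing the normalization of $B$ distorts distances by at most a constant factor. We absorb this factor into $\sigma$ without further comment.

**Theorem 1.** Fix a buffer shape $B$ and $T\in\{IT,TO\}$. For all positive integers $k$ and $\sigma$ there is a $\sigma$-separated instance, with $O(k)$ tuples and size polynomial in $k+\log\sigma$, that has the following property under $\psi_T$. For every $d\in(0,1]$, the geometry of one designated tuple has at least $2^k$ connected components of positive area in every minimal repair, and also in the core.

**Proof:** Let $C=\mathit{Comb}(0;a_1,\dots,a_{k+1})$ with $a_j=4^{k+1-j}(2k+5)$, and let $r=2a_1$. By Lemma 2, the output is on throughout $[p-1,p+1]$ for each of the $2^k$ points $p\in X_k$. It is off at the midpoint of any two consecutive points of $X_k$.

Apply Proposition 1(b) to $D(C,r,\sigma)$. Every minimal repair keeps the same $2^k$ trapezoids of the output needle. Between consecutive trapezoids it removes an entire cross-section of the needle. Both properties pass to the core. The needle is a connected component of the original geometry, so the trapezoids lie in distinct components. $\Box$

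**Theorem 2.** Fix a buffer shape $B$, a rational $d>0$, and $T\in\{IT,TO\}$. There is a parallelogram $W$, which is a square if $B=\mathbb D$, such that $\mathrm{CQA}(\{\psi_T\},Q)$ is PSPACE-hard for the range query
$$Q(x;s):\quad R(x;s)\wedge\mathit{Intersects}(s,W).$$
For every fixed $\sigma$, hardness holds on $\sigma$-separated instances.

**Proof:** After a rational linear change of coordinates, $B$ is normalized and $d=1$. In these coordinates, let $W=[0,1]^2$.

Truth of quantified Boolean formulas is PSPACE-complete [12]. Given such a formula, construct $C$ by Lemma 3, and then $D(C,r,\sigma)$ with the least admissible $r$. If the formula is true, Proposition 1 shows that the geometry of $\mathit{id}_0$ contains the origin in every minimal repair. If it is false, that geometry is disjoint from $W$ in every minimal repair. $\Box$

In this reduction all minimal repairs agree on whether $\mathit{id}_0$ is returned. It is therefore also PSPACE-hard to decide whether a key is returned in *some* minimal repair, or whether it is returned on the core.

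### 5.2 Upper Bounds

Although a repair may be too large to write down, it has a short description, namely the run that produces it.

**Theorem 3.** Fix a rational $d>0$, a finite set $\Psi$ of denial constraints, and an operator-free conjunctive query $Q$.

(a) If the buffer shape is a polygon, then $\mathrm{CQA}(\Psi,Q)$ is in PSPACE.

(b) If neither $IT$ nor $TO$ occurs in $\Psi$, then every repair has polynomial size and $\mathrm{CQA}(\Psi,Q)$ is in $\mathrm P^{\mathrm{NP}}$.

**Proof:** (a) Scale the plane so that the input geometries, the query constants and $dB$ have integer vertices. Fix an integer box whose interior contains the query constants and the buffers of all input geometries. Let $\mathcal N$ consist of $(1,0)$, $(0,1)$, and an integer normal for each edge of an input geometry, a query constant or $dB$. Let $q$ be the product of $|\det(u,u')|$ over the nonparallel pairs in $\mathcal N$. This number has polynomially many bits.

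Let $\mathcal A_j$ be the subdivision of the box by all lines
$$u\cdot p=b,\qquad u\in\mathcal N,\quad b\in q^{-j}\mathbb Z.$$
Its vertices lie in $q^{-j-1}\mathbb Z^2$, and $\mathcal A_{j+1}$ refines it. A *$j$-set* is a union of closed two-dimensional cells of $\mathcal A_j$.

The input geometries and query constants are $0$-sets, and the $j$-sets are closed under $\mathit{Diff}$. Let $f$ be a cell of $\mathcal A_j$ inside an input geometry. Then $f+dB$ is a convex polygon whose vertices lie in $q^{-j-1}\mathbb Z^2$, and each of its edges has a normal in $\mathcal N$. So $f+dB$ is a $(j+1)$-set. By Lemma 1, all geometries and buffers used in any run are therefore $L$-sets, where $L=5N^4$ and $N$ is the number of tuples.

A cell of $\mathcal A_L$ is named by the integers $\lfloor q^Lu\cdot p\rfloor$, $u\in\mathcal N$, for any interior point $p$. Names have polynomial length. In polynomial time we can check that a name is valid and compute its cell.

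Describe a run by listing the two tuples and the operation of each step. We decide whether a cell $f$ lies in a given geometry at a given time by the following recursion:

- $f\subseteq\mathit{Diff}(g,h)$ if and only if $f\subseteq g$ and $f\not\subseteq h$.
- $f\subseteq h+dB$ if and only if the centroid of $f$ lies in $f'+dB$ for some cell $f'\subseteq h$.

The recursion has depth $O(L)$, and each level enumerates cell names in polynomial space.

Areas are obtained by summing over cells. They are integer multiples of $q^{-2L-2}/2$, so the sums have polynomial length. A point lies in a geometry if some cell containing the point does, and it lies in the interior if all such cells do. To evaluate a topological predicate, it suffices to test the vertices, edge midpoints and centroids of the cells.

In polynomial space we can thus check that a list describes a complete run, compute its loss, and evaluate $Q$ on its result. Enumerate all lists of length at most $L$ once to find the least loss, and a second time to test the runs that attain it.

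(b) No buffer is used. So every geometry in a run is a union of cells of the arrangement of the lines through the input edges. This arrangement has polynomial size, and by Lemma 1 a run can be checked and executed in polynomial time. After scaling as in (a), every loss is an integer multiple of $q^{-2}/2$ with polynomially many bits. Binary search with an NP oracle finds the least loss. One more call asks for a complete run with that loss whose result does not return the given thematic values. $\Box$

Theorems 1–3 give the following.

**Corollary 1.** Fix a buffer shape and a rational $d>0$. The minimal repairs under $\psi_T$ have polynomially bounded size if and only if $T\notin\{IT,TO\}$. For polygonal buffer shapes, the problems in Theorem 2 are PSPACE-complete. $\Box$

**Remark 1.** The growth comes from the new pieces of boundary that a buffer creates at corners. Suppose that we use a mitred offset instead. By this we mean an operator that returns a polygonal region containing its argument in its interior, each of whose edges lies on the line of an edge of the argument shifted by $d$. Lemma 1 still holds. Every edge of a repair then lies on one of $O(N^4)$ parallels to an input edge, so repairs have polynomially many vertices. The size estimate in [10] is thus right for this reading of the buffer, and fails for the distance buffer. The discrepancy in Example 1 occurs under both readings. $\Box$

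## 6 Conclusions

The buffer enters the repair semantics as a small correction that separates touching boundaries. With the distance buffer or its polygonal versions, and with exact coordinates, repeating this correction can create exponentially many components and can evaluate quantified Boolean formulas. Reducing the buffer distance does not prevent this. In the relational case, CQA under denial constraints is hard because there are many repairs to consider. Here it is hard even when all minimal repairs agree on the answer.

Several problems remain open. For the Euclidean disc we have proved only lower bounds. An upper bound would have to handle nested algebraic coordinates and compare areas bounded by circular arcs. Our instances use disconnected objects and exponentially small angles, and we do not know whether the lower bounds hold for connected objects or for angles bounded away from zero. Finally, the construction relies on area minimality to fix the order of the steps, and it does not determine the complexity of CQA over all operational repairs.
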